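\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}[section]
\theoremstyle{definition}
\newtheorem{remark}{Comment}[section]
\numberwithin{equation}{section}
\newcommand{\Ep}{\mathrm{E}}
\newcommand{\barEp}{\bar{\mathrm{E}}}
\newcommand{\En}{\mathbb{E}_n}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\lp}{\lesssim_{\mathrm{P}}}
\renewcommand{\hat}{\widehat}

\begin{document}

\title[Sharp Limits on Sparse Estimation of Optimal Instruments]{Sharp Limits on Sparse Estimation of Optimal Instruments with Non-Gaussian, Heteroscedastic Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Belloni, Chen, Chernozhukov, and Hansen (2012) showed that a self-normalized Lasso estimates an $s$-sparse first stage at the Gaussian rate when the errors are non-Gaussian and heteroscedastic. Besides moment bounds, they assume uniform convergence of the empirical score variances and an envelope condition, $B^2s\log p=o(n)$, where $B$ bounds the $p$ instruments. We determine what any estimator can achieve from the moment bounds and the envelope alone.

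Let $L=\log(p/s)$, $\rho=B^2sL/n$, and $\Lambda=n/(K^2L)$, where $K$ bounds the third moments of the scores. Suppose the observations are independent, the design is nearly isometric on sparse vectors, $p\geq n$, $s\to\infty$, and $s\log p\leq n^{1-c}$. We show that the squared prediction error can be made of order $(sL/n)[1+\min\{e^{\rho},(e^{2\rho}/\Lambda)^{1/3}\}]$, and that for $1\ll\rho\ll\log n$ no estimator avoids the second term. Both statements hold with $\rho$ replaced by $(1\pm\varepsilon)\rho$. With second moments only, the Gaussian rate is therefore attainable if and only if $\rho=O(1)$. Under the original third-moment condition, with $\log p=n^{o(1)}$, the boundary is $\rho=\log\log p$, with exact constant one. Past it, no feasible estimator matches the Lasso with ideal penalty loadings. Under stronger growth restrictions we also give a lower bound for i.i.d.\ data, and show that the same inflation factor governs the instrument strength needed to estimate a structural coefficient consistently.
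\end{abstract}

\maketitle

\section{Introduction}

Sparse methods are routinely used to estimate optimal instruments, and economic data are seldom Gaussian or homoscedastic. Belloni, Chen, Chernozhukov, and Hansen (2012), henceforth BCCH, dealt with this by giving each instrument its own Lasso penalty loading. Their ideal loadings turn the scores into self-normalized sums, which have nearly Gaussian tails as soon as three moments exist. The resulting squared prediction error is of order $s\log p/n$, as with Gaussian errors.

The ideal loadings depend on the unobserved errors. To pass to a feasible estimator, BCCH add their Condition RF(iv), which has two parts. One is an envelope condition, $B^2s\log p=o(n)$. The other is a high-level requirement that $p$ empirical score variances converge uniformly. These might be taken for artifacts of one algorithm for estimating the loadings. In this paper, we drop the high-level requirement and ask how large the envelope can be before \emph{every} estimator loses the Gaussian rate.

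The answer depends on $\rho=B^2s\log(p/s)/n$, which is essentially the quantity that BCCH send to zero. Beyond a threshold, the minimax error grows exponentially in $\rho$. We find the threshold and the exponent with their exact constants, for independent, not necessarily identically distributed (i.n.i.d.) data and nearly isometric designs, under the growth conditions stated in the abstract. If the scores have only two moments, the envelope condition can be relaxed from $\rho=o(1)$ to $\rho=O(1)$ and no further. Under the third-moment condition of BCCH, with $\log p=n^{o(1)}$, it can be relaxed to $\rho\leq(1-\varepsilon)\log\log p$, but not to $\rho\leq(1+\varepsilon)\log\log p$.

The laws that give this last lower bound satisfy all the first-stage assumptions of BCCH except RF(iv). On these laws the Lasso with ideal loadings still has the Gaussian rate. Thus the ideal loadings contain information that cannot be recovered from the data.

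We give three further results. A logarithmic number of convex programs attains the upper bound under a restricted eigenvalue condition, with a larger constant in the exponent. For i.i.d.\ data with $s\log p\leq n^{1/3-c}$, a second construction gives a threshold of the same order; it satisfies the restricted eigenvalue condition, but its upper sparse eigenvalues are not bounded. Finally, when the structural error is subject only to the same moment bounds, the inflation carries over to the concentration parameter needed for consistent IV estimation.

Our estimators take the sparsity, moment, and eigenvalue bounds as known. Their purpose is to show that the lower bounds are sharp, and the one with the exact exponent uses exhaustive search. We do not determine the exact exponent for i.i.d.\ data or for $\rho\gtrsim\log n$.

\textbf{Relationship to the literature on sparse regression with heavy tails.} With Gaussian errors and a well-conditioned design, the minimax rate is $s\log(p/s)/n$; see Raskutti, Wainwright, and Yu (2011), and Guo, Ghosh, Weng, and Maleki (2024) for the constant under Gaussian designs. Many papers give sufficient conditions for similar rates under moment assumptions, including Belloni, Chernozhukov, and Wang (2014), Fan, Li, and Wang (2017), and Han and Wellner (2019). For fixed designs, Sun, Zhou, and Fan (2020) require $n\gtrsim s^2\log p$, with constants that depend on the envelope. Their lower bound exceeds the Gaussian rate only when fewer than two moments exist. Li and Neykov (2026) and Zhou, Zhang, Zhang, and Wang (2026) are recent treatments of random designs. Kuchibhotla and Patra (2022) show that envelopes affect the rate of least squares, whereas our lower bounds apply to all estimators.

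Heavy tails are known to slow estimation for the identity design and for wavelet bases (Averkamp and Houdr\'e, 2003; Comminges, Collier, Ndaoud, and Tsybakov, 2021). There, a single regressor can be supported on a bounded number of observations. In our examples each observation carries a vanishing share of every sparse fit. The closest construction is that of Chen and d'Orsi (2022), who show that designs that are not well spread can make regression with unbounded outliers impossible. Like them, we stack two blocks of rows that act on complementary subspaces. Our errors must also obey moment bounds, and it is the search over $p/s$ groups of instruments that makes rare outliers matter. Verzelen (2012) found an exponential deterioration with Gaussian errors when $s\log(p/s)\gg n$. Ours occurs when $s\log p\ll n$, for a loss that shows no deterioration under Gaussian errors. We are not aware of an earlier sharp envelope threshold for this problem.

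\textbf{Notation.} All quantities may depend on $n$, and limits are taken as $n\to\infty$. We write $\En$ for the sample average, $\barEp=\Ep\En$, and $\|W_i\|_{2,n}^2=\En[W_i^2]$. A variable without its index $i$ denotes the corresponding $n$-vector. The norm $\|\cdot\|$ is Euclidean, $\|\cdot\|_0$ counts nonzero entries, $u_I$ is the restriction of $u$ to $I$, and $1_S$ is the indicator vector of $S$. The relations $a\lesssim b$ and $a\lp b$ mean $a=O(b)$ and $a=O_{\Pr}(b)$, and ``wp $\to1$'' means with probability tending to one. Results of BCCH are numbered as in arXiv:1010.4345.

\section{The Model and an Overview of the Results}

\subsection{The First Stage and Statement of the Problem}
We observe independent pairs $(x_i,d_i)$, $i=1,\dots,n$, with
$$
d_i=D_i+v_i,\qquad D_i=D(x_i),\qquad \Ep[v_i\mid x_i]=0,
$$
and a vector of instruments $f_i=f(x_i)\in\RR^p$. The optimal instrument $D_i$ is close to a combination of $s$ of them. The instruments are bounded by $B$. The scores $f_{ij}v_i$ have average second moment at most one and average third absolute moment at most $K\in[1,\infty]$. The loss is $\|\hat D_i-D_i\|_{2,n}^2$. Define
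\begin{equation}\label{eq:defs}
L=\log\frac ps,\qquad \rho=\frac{B^2sL}{n},\qquad \Lambda=\frac{n}{K^2L},\qquad
\Psi(x)=\min\Big\{e^{x},\ \Big(\frac{e^{2x}}{\Lambda}\Big)^{1/3}\Big\}.
\end{equation}
When $K=\infty$, we have $\Lambda=0$ and $\Psi(x)=e^x$. We say that the Gaussian rate is \emph{attainable} under a set of conditions if a single sequence of estimators has loss $\lp sL/n$ along every sequence of laws that satisfies them.

\subsection{How the Envelope Enters}
The following heuristic explains $\Psi$. If $\beta$ is an $s$-sparse unit vector, then $(f_i'\beta)^2\leq B^2s$. In a nearly isometric design, the fit $f_i'\beta$ must therefore occupy at least about $r=n/(B^2s)=L/\rho$ observations. There is room for $p/s$ disjoint groups of instruments, each spanning the indicator of some set of $r$ observations.

Suppose that each error on these sets is an outlier of size $\delta$ with probability $\pi$. Some set will consist entirely of outliers once $(p/s)\pi^r\gg1$, that is, once $\pi$ exceeds $e^{-\rho}$. Such a set looks exactly like a sparse signal with squared norm $r\delta^2$. The largest $\delta$ allowed by the moment bounds gives $r\delta^2=sL\Psi(\rho)$, up to powers of $\rho$.

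Two further ideas are needed. BCCH also bound the moments of $f_{ij}d_i$, which rules out a large localized signal. We meet this bound by letting the unknown group \emph{cancel} a known component of the first stage. In the upper bound, treating two candidate fits symmetrically would lose a factor of four in the exponent. We avoid the loss by using the fact that the scores of the $s$ relevant instruments, which are not the outcome of a search, contain few large outliers.

\section{Results on Estimation of Conditional Expectation Functions}

\subsection{Regularity Conditions}
Let $\phi_{\min}(k)$ and $\phi_{\max}(k)$ be the smallest and largest values of $\|f_i'z\|_{2,n}^2$ over unit vectors with $\|z\|_0\leq k$. As in BCCH, the restricted eigenvalue is
$$
\kappa_C=\min\big\{\sqrt s\,\|f_i'z\|_{2,n}/\|z_T\|_1:\ |T|\leq s,\ \|z_{T^c}\|_1\leq C\|z_T\|_1,\ z\neq0\big\}.
$$

\textbf{Condition GR.} \textit{We have $p\geq n$, $s\to\infty$, and $s\log p\leq n^{1-c}$ for a constant $c\in(0,1)$.}

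This implies $c\log p\leq L\leq\log p$.

\textbf{Condition M.} \textit{(i) $D_i=f_i'\beta_0+a_i$, where $\beta_0$ is nonrandom, $\|\beta_0\|_0\leq s$, and $\En[a_i^2]\lp s/n$. (ii) $\max_{i,j}|f_{ij}|\leq B$. (iii) $\barEp[v_i^2]\leq1$, $\max_j\barEp[f_{ij}^2v_i^2]\leq1$, and $\max_j\barEp[|f_{ij}v_i|^3]\leq K$.}

\textbf{Condition NI.} \textit{For some $\ell_n\to\infty$, both $\phi_{\min}(\ell_ns)$ and $\phi_{\max}(\ell_ns)$ tend to one in probability.}

Condition NI (near isometry) implies the sparse eigenvalue condition SE of BCCH. It also implies their Condition RE, that $\kappa_C$ is bounded away from zero wp $\to1$ for each $C$; see Appendix B. Condition M contains their Conditions AS and RF(ii). Apart from RF(iv), their remaining first-stage conditions are, under GR and with $\tilde d_i=d_i-\barEp[d_i]$,
\begin{align*}
\text{RF(i):}&\quad \barEp[\tilde d_i^2]+\max_j\big\{\barEp[f_{ij}^2\tilde d_i^2]+1/\barEp[f_{ij}^2v_i^2]\big\}\lesssim1,\\
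\text{RF(iii):}&\quad K^2\log^3p=o(n).
\end{align*}
Our upper bounds use neither. A sequence of families $\mathcal P_n$ is said to satisfy a condition if every sequence of laws $\Pr_n\in\mathcal P_n$ does.

\subsection{Matching Lower and Upper Bounds}

\begin{theorem}[Lower Bound for All Estimators]\label{thm:lower}
Suppose that Condition GR holds, $\rho\to\infty$, and $\rho=o(\log n)$. Fix $\varepsilon\in(0,1)$. For large $n$ there are finite families $\mathcal P_n$ of i.n.i.d.\ laws that satisfy Conditions M, NI, and RF(i), with $a_i=0$, such that
$$
\inf_{\hat D}\max_{\Pr\in\mathcal P_n}\Pr\Big(\|\hat D_i-D_i\|_{2,n}^2\geq\frac{sL}{n}\,\Psi\big((1-\varepsilon)\rho\big)\Big)\to1 .
$$
\end{theorem}

\begin{theorem}[Upper Bound with the Same Exponent]\label{thm:upper}
Suppose that Conditions GR and M hold and that $\phi_{\min}(2s)\geq\phi-o_{\Pr}(1)$ for a constant $\phi>0$. Fix $\varepsilon\in(0,1)$. The estimator of Algorithm \ref{alg:search} satisfies
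$$
\|\hat D_i-D_i\|_{2,n}^2\lp\frac{sL}{n}\Big\{1+\Psi\big((1+\varepsilon)\rho/\phi\big)\Big\}.
$$
\end{theorem}

Under Condition NI we can take $\phi=1$, so the exponents agree. This locates the boundary of the Gaussian rate.

\begin{corollary}[Sharp Envelope Conditions]\label{cor}
Suppose that Condition GR holds, and consider attainability of the Gaussian rate under Conditions M, NI, and RF(i).
\begin{enumerate}
\item If $K=\infty$, it is attainable if and only if $\rho=O(1)$.
\item If $\Lambda\to\infty$ and $\log\Lambda=o(\log n)$, it is attainable when $\limsup\rho/\log\Lambda<1/2$ and is not attainable when $\liminf\rho/\log\Lambda>1/2$.
\item If $\limsup\rho/\log\log p<1$, it is attainable for every $K$ that obeys RF(iii). If $\liminf\rho/\log\log p>1$ and $\log p=n^{o(1)}$, it is not attainable for some $K$ that obeys RF(iii).
\end{enumerate}
\end{corollary}

\begin{proof}
The positive claims follow from Theorem \ref{thm:upper}; in (3), RF(iii) gives $\Lambda\geq\log^2p$ for large $n$. Reducing $B$ only shrinks the class of laws. For the negative claims, we may thus apply Theorem \ref{thm:lower} with $\rho$ reduced to $\min\{\rho,\sqrt{\log n}\}$ along a subsequence in (1), and to $\min\{\rho,\log\Lambda\}$ in (2). In (3), take $K^2=n/(L^3\log L)$. Then $\log\Lambda=(2+o(1))\log\log p=o(\log n)$, and (2) applies.
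\end{proof}

For example, with this last $K$, $\log p=n^{o(1)}$, and $\rho=k\log\log p$ for a fixed $k>1$, the minimax loss exceeds the Gaussian rate by the factor $(\log p)^{2(k-1)/3+o(1)}$.

\begin{remark}[The Ideal Loadings Cannot Be Imitated]\label{rem:ideal}
Suppose RF(iii) holds in Theorem \ref{thm:lower}. Then on $\mathcal P_n$ the Lasso with the penalty level of BCCH and their ideal loadings $(\En[f_{ij}^2v_i^2])^{1/2}$ has loss $\lp sL/n$. This is verified in Appendix C. Past the threshold, this infeasible estimator is therefore faster than every feasible one.
\end{remark}

\begin{remark}[On Condition RF(iv)]
There is no conflict with the theorems of BCCH, because past the threshold our laws violate both parts of RF(iv). This is unavoidable. If the ideal loadings are uniformly bounded and RF(i)--(iii) and RE hold, a Lasso with constant loadings has the Gaussian rate for any envelope. Conversely, Theorem \ref{thm:upper} shows that the envelope condition is enough by itself.
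\end{remark}

\begin{remark}[Uniformly Bounded Error Moments]\label{rem:q}
The effect does not require unbounded heteroscedasticity. Fix $q\geq2$, and suppose that GR holds, $s=n^{o(1)}$, and $\liminf\rho/\log s>q/2$. Then the Gaussian rate is not attainable even over nonrandom designs that satisfy NI and M(i)--(ii), with $\Ep|v_i|^q\leq1$ for every $i$. This is also proved in Appendix C. We do not claim RF(i), or a sharp constant, for this variant.
\end{remark}

\subsection{Convex Programs and i.i.d.\ Sampling}
The estimator in Theorem \ref{thm:upper} searches over supports. The next result avoids the search, at the cost of a constant in the exponent.

\begin{theorem}[Upper Bound by Convex Programming]\label{thm:convex}
Suppose that Conditions GR and M hold and that $\kappa_1\geq\kappa$ wp $\to1$ for a constant $\kappa>0$. Let $\bar\Psi=1+\Psi(768\rho/(c\kappa^2))$. Algorithm \ref{alg:convex}, which solves $\lceil\log_2n\rceil$ second-order cone programs, returns $\hat\beta$ with
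$$
\|f_i'\hat\beta-D_i\|_{2,n}^2\lp\frac{sL}{n}\bar\Psi,\qquad \|\hat\beta-\beta_0\|_1^2\lp\frac{s^2L}{n}\bar\Psi .
$$
\end{theorem}

The construction behind Theorem \ref{thm:lower} uses non-identical distributions, as BCCH allow. A threshold of the same order is present under i.i.d.\ sampling.

\begin{theorem}[Lower Bound for i.i.d.\ Data]\label{thm:iid}
Suppose that $p\geq n$, $s\geq2$, $s\log p\leq n^{1/3-c}$ for a constant $c>0$, $\rho\to\infty$, $\rho=n^{o(1)}$, and $\log(1+\Lambda)=o(\log p)$. For large $n$ there are finite families $\mathcal P_n$ of i.i.d.\ laws that satisfy Conditions M, RE, and RF(i), with $a_i=0$ and $\phi_{\min}(2s)\geq1-o_{\Pr}(1)$, such that for an absolute constant $c_0>0$
$$
\inf_{\hat D}\max_{\Pr\in\mathcal P_n}\Pr\Big(\|\hat D_i-D_i\|_{2,n}^2\geq c_0\,\frac{sL}{n}\,\frac{\rho}{\log(\rho+\Lambda)}\Big)\to1 .
$$
\end{theorem}

In this range the Gaussian rate fails for i.i.d.\ data whenever $\rho/\log(e+\Lambda)\to\infty$. If $p$ grows faster than every power of $n$, the theorem covers bounded third moments, $K=1$. It makes no claim about $\phi_{\max}$, which is used neither in Theorems \ref{thm:upper} and \ref{thm:convex} nor in the Lasso theorem of BCCH.

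\section{Results on IV Estimation}

We now add the structural equation
$$
y_i=\alpha_0d_i+\epsilon_i,\qquad \Ep[\epsilon_i\mid x_i]=0,
$$
with $(y_i,d_i,x_i)$ independent across $i$. When $\bar\Psi\lesssim1$, Theorem \ref{thm:convex} supplies the two first-stage rates required by Theorem 4 of BCCH. Under their strong-instrument Condition SM, their inference results then hold for the instrument $f_i'\hat\beta$ without RF(iv).

With weaker instruments, the inflation factor affects whether $\alpha_0$ can be estimated at all. Let $\mu^2=n\En[D_i^2]$, which is the concentration parameter up to the error variance.

\begin{theorem}[Instrument Strength Needed for Consistency]\label{thm:iv}
Consider laws with $|\alpha_0|\leq1$ that satisfy Conditions GR, M, and NI, and under which $\epsilon_i$ obeys the bounds that M(iii) places on $v_i$. Fix $\varepsilon\in(0,1)$.
\begin{enumerate}
\item There is an estimator such that $\hat\alpha-\alpha_0\to_{\Pr}0$ whenever
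$$\mu^2\big/\big[sL\{1+\Psi((1+\varepsilon)\rho)\}\big]\to_{\Pr}\infty .$$
\item Suppose that $\rho\to\infty$, $\rho=o(\log n)$, and $\log p\leq n^{c/4}$. For large $n$ there are finite families $\mathcal P_n$ of such laws, with a nonrandom design, $a_i=0$, and $\mu^2=sL\Psi((1-\varepsilon)\rho)$, such that
$$\liminf_{n\to\infty}\ \inf_{\hat\alpha}\max_{\Pr\in\mathcal P_n}\Pr(|\hat\alpha-\alpha_0|\geq1)\geq1/2 .$$
\end{enumerate}
\end{theorem}

With homoscedastic Gaussian errors, $\mu^2\gg s\log p$ suffices for consistency. Past the thresholds of Corollary \ref{cor}, part (2) shows that it no longer suffices, and part (1) shows that the exponent of the required increase is exact. The laws in part (2) have $\mu^2=o(n)$, and we do not claim that they satisfy RF(i) or have bounded conditional variances.

\appendix

\section{Implementation Algorithms}

Let $F$ be the $n\times p$ matrix with entries $F_{ij}=f_{ij}/\sqrt n$ and columns $F_j$. Put $h=B^2/n$, so that $F_{ij}^2\leq h$. Given $z\geq1$ and a fixed $\eta\in(0,1]$, set
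\begin{equation}\label{eq:tuning}
m=\frac Lz,\qquad \bar m=\frac mc,\qquad \tau^2=\frac{1+\eta^{-1}\Psi((1+2\eta)z)}{L},\qquad \lambda=\frac{5\tau L}{c}.
\end{equation}
For a residual vector $w\in\RR^n$, define the outliers and the truncated score of instrument $j$ by
$$
O_j(w)=\{i:|F_{ij}w_i|>\tau\},\qquad Z_j(w)=\sum_{i\notin O_j(w)}F_{ij}w_i .
$$
Call $w$ \emph{regular} if
\begin{equation}\label{eq:regular}
\max_j|Z_j(w)|\leq\lambda,\qquad \max_j|O_j(w)|\leq\bar m,\qquad \max_{|J|\leq s}\sum_{j\in J}|O_j(w)|\leq(1+\eta)sm .
\end{equation}

\begin{algorithm}[Search over Regular Residuals]\label{alg:search}
(1) Use (\ref{eq:tuning}) with $\eta=\varepsilon/8$ and $z=\max\{1,(1+2\eta)\rho/\phi\}$. (2) Consider the pairs $(\beta,w)$ such that $\|\beta\|_0\leq s$, $w$ is regular, and $\|d-w-\sqrt nF\beta\|^2\leq sL$. Choose one for which
$$
V(\beta,w)=\sum_{j:\beta_j\neq0}\ \sum_{i=1}^nF_{ij}^2w_i^2
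$$
is within $s$ of its infimum. (3) Report $\hat D=d-w$, or $\hat D=0$ if there is no such pair.
\end{algorithm}

The constraints are semialgebraic, so the choice can be made measurably. The second algorithm combines the Dantzig selector (Cand\`es and Tao, 2007) with clipped scores, in the spirit of Catoni (2012) and of robust gradient methods (Prasad, Suggala, Balakrishnan, and Ravikumar, 2020). Let $\psi_t(x)$ be the point of $[-t,t]$ nearest to $x$.

\begin{algorithm}[Iterated Clipped Scores]\label{alg:convex}
(1) Use (\ref{eq:tuning}) with $\eta=1$ and $z=\max\{1,256\rho/(c\kappa^2)\}$. Set $\theta=d$, $R=n$, and $R_*=8\lambda\sqrt s/\kappa+4\sqrt{sL}$. (2) Compute
$$
t=2\tau+R\sqrt{h/\bar m},\qquad \omega=2\lambda+2R\sqrt{h\bar m},\qquad g_j=\sum_i\psi_t\big(F_{ij}(d_i-\theta_i)\big).
$$
Minimize $\|b\|_1$ over $(b,\theta^+)\in\RR^p\times\RR^n$ subject to
$$
\|\theta^+-Fb\|\leq\sqrt{sL},\qquad \|F'(\theta^+-\theta)-g\|_\infty\leq\omega ,
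$$
and replace $(\theta,R)$ by $(\theta^+,R/2+R_*)$. (3) Perform step (2) $\lceil\log_2n\rceil$ times in all, and report $\hat\beta=b/\sqrt n$. If a program is infeasible, report zero.
\end{algorithm}

\section{Tools}

We use two published results. First, let $G$ be an $n'\times p$ matrix of independent random signs, and let $\mathcal V\subset\RR^p$ be a subspace of dimension at most $k$. Theorem 4.6.1 of Vershynin (2018), applied in an orthonormal basis of $\mathcal V$, gives an absolute constant $C$ such that for $x\in(0,1)$
\begin{equation}\label{eq:embed}
\Pr\Big(\sup_{z\in\mathcal V,\,\|z\|=1}\big|\|Gz\|^2/n'-1\big|>x\Big)\leq2\exp(Ck-n'x^2/C).
\end{equation}
Second, Lemma 4.1 of Bickel, Ritov, and Tsybakov (2009) gives, for $k\geq s$ with $s+k\leq p$,
\begin{equation}\label{eq:brt}
\kappa_C\geq\sqrt{\phi_{\min}(s+k)}-C\sqrt{s\,\phi_{\max}(k)/k}.
\end{equation}
In particular, NI implies RE. Throughout the proofs, $n$ is sufficiently large.

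\begin{lemma}[The True Errors Are Regular]\label{lem:regular}
Under Conditions GR and M, for any sequence $z\geq1$ and fixed $\eta\in(0,1]$, the vector $v$ satisfies (\ref{eq:regular}) wp $\to1$.
\end{lemma}

\begin{proof}
The variables $X_{ij}=F_{ij}v_i$ are independent across $i$ and have mean zero. They satisfy $\sum_i\Ep X_{ij}^2\leq1$ and $\sum_i\Ep|X_{ij}|^3\leq K/\sqrt n=(\Lambda L)^{-1/2}$.

Step 1. We have $|\Ep Z_j(v)|\leq1/\tau$. By Bernstein's inequality, $|Z_j(v)-\Ep Z_j(v)|\leq\sqrt{2x}+2\tau x/3$ with probability at least $1-2e^{-x}$. Take $x=2\log p\leq2L/c$. Since $1/\tau\leq\sqrt L\leq\tau L$, a union bound gives the first inequality in (\ref{eq:regular}).

Step 2. By Markov's inequality and the definition of $\tau$,
$$
\Ep|O_j(v)|\leq\nu:=\min\{\tau^{-2},(\Lambda L)^{-1/2}\tau^{-3}\}\leq\eta Le^{-(1+2\eta)z}.
$$
Since $e\eta z\leq e^{\eta z}$, we have $e\nu/m\leq e^{-(1+\eta)z}$. Chernoff's bound then gives, for $k\geq1$,
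$$
\Pr(|O_j(v)|\geq km)\leq(e\nu/m)^{km}\leq e^{-k(1+\eta)L}.
$$
For $k=1/c$ this is at most $p^{-1-\eta}$, which gives the second inequality. For $k=1$, it shows that the expected number of $j$ with $|O_j(v)|\geq m$ is at most $se^{-\eta L}$. Hence wp $\to1$ there are at most $c\eta s$ such indices, each with at most $m/c$ outliers. This gives the third inequality.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}

Steps 1 and 2 construct the design, Steps 3 and 4 construct the laws and verify the conditions, and Step 5 bounds the risk. Put
\begin{gather*}
t_0=\lceil s/\log n\rceil,\quad t=s-t_0,\quad r=\lceil n/(B^2t)\rceil,\quad b=\sqrt{n/(rt)},\quad N=\lfloor p/(2s)\rfloor,\\
Q=\lceil n^{c/2}\rceil,\quad n_1=rQ,\quad \pi=e^{-(1-\varepsilon/2)\rho},\quad A=\Psi((1-\varepsilon)\rho),\quad \delta^2=4AsL/r .
\end{gather*}
We have $t/s\to1$ and $n/(B^2s)=L/\rho\to\infty$. Thus $r=(1+o(1))L/\rho\leq L$, $b\leq B$, and $n_1=o(n)$. Using $A\leq e^\rho=n^{o(1)}$ and $\log N=L+O(1)$, we also obtain
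\begin{equation}\label{eq:orders}
\pi^{-r}/N\to0,\qquad n_1\delta^2/n\leq n^{-c/2+o(1)},\qquad \delta^2/t_0\leq n^{o(1)} .
\end{equation}
Call the first $n_1$ observations region I and the others region II.

Step 1. We choose sets $S_1,\dots,S_N$ of size $r$ in region I such that
\begin{equation}\label{eq:code}
|S_g\cap S_{g'}|\leq\vartheta r\quad(g\neq g'),\qquad \vartheta:=\frac{4L}{r\log Q}\lesssim\frac{\rho}{\log n}\to0 .
\end{equation}
Divide region I into $r$ blocks of size $Q$, and form each $S_g$ by drawing one point uniformly from each block, independently. Each overlap is Binomial$(r,1/Q)$. So (\ref{eq:code}) fails with probability at most $N^22^rQ^{-\vartheta r}\leq e^{-L}$.

Moreover, $\Ep[\pi^{-|S_g\cap S_{g'}|}]\leq e^{r/(Q\pi)}$. If $\log p\leq n^{c/4}$, this tends to one, and by Markov's inequality we can also arrange that
\begin{equation}\label{eq:chi}
N^{-2}\sum_{g\neq g'}\big(\pi^{-|S_g\cap S_{g'}|}-1\big)\to0 .
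\end{equation}
This property is needed only for Theorem \ref{thm:iv}. Fix such sets.

Step 2. Divide the instruments into $N$ groups of size $t$, a base set of size $t_0$, and a remainder. In region I, given indicators $\xi_i\in\{0,1\}$ specified below, let
$$
f_{ij}=\begin{cases}b\,1\{i\in S_g\},& j\text{ in group }g,\\ \delta\xi_i/\sqrt{t_0},& j\text{ in the base set},\\ 0,&\text{otherwise.}\end{cases}
$$
Let $\Pi$ be the orthogonal projection of $\RR^p$ that subtracts the mean within each group and leaves the other coordinates unchanged. In region II the design matrix is $G\Pi$, where $G$ is a fixed matrix of signs, so its entries are at most $2$ in absolute value. Since $B^2=\rho n/(sL)\geq n^c$, Condition M(ii) follows from (\ref{eq:orders}).

Let $\ell_n=\lfloor\min\{\vartheta^{-1/2},\log n\}\rfloor$. Apply (\ref{eq:embed}) with $x=n^{-c/4}$ to the images under $\Pi$ of the at most $p^{\ell_ns}$ coordinate subspaces of dimension $\ell_ns$. This shows that $G$ can be chosen so that $\|G\Pi z\|^2/n=\|\Pi z\|^2+o(1)$, uniformly over unit vectors with $\|z\|_0\leq\ell_ns$.

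For such $z$, let $\sigma_g$ be $t^{-1/2}$ times the sum of its coordinates in group $g$. Then $\|\Pi z\|^2+\|\sigma\|^2=1$ and $\|\sigma\|_1^2\leq\ell_ns/t$. In region I, $Fz$ equals $r^{-1/2}\sum_g\sigma_g1_{S_g}$ plus a vector of norm at most $(n_1\delta^2/n)^{1/2}=o(1)$. By (\ref{eq:code}), the squared norm of the first vector differs from $\|\sigma\|^2$ by at most $\vartheta\|\sigma\|_1^2=o(1)$. Hence Condition NI holds, uniformly in $\xi$.

Step 3. Take $x_i=f_i$. Let $\beta^0$ equal $t_0^{-1/2}$ on the base set and zero elsewhere, and let $\zeta_i$ be independent random signs. Under the reference law $\Pr_0$, the $\xi_i$ are Bernoulli$(2\pi)$, independent of each other and of the signs, and
$$
d_i=\delta\xi_i(1+\zeta_i)\ \text{ in region I},\qquad d_i=f_i'\beta^0+\zeta_i/3\ \text{ in region II}.
$$
The law $\Pr_g$ is the same, except that $(\xi_i,d_i)=(1,0)$ for $i\in S_g$. Let $\mathcal P_n=\{\Pr_1,\dots,\Pr_N\}$. The observations are independent under each of these laws. Since $\Pr_g$ is $\Pr_0$ conditioned on an event of probability $\pi^r$,
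\begin{equation}\label{eq:dom}
\Pr_g\leq\pi^{-r}\Pr_0 .
\end{equation}
Let $\beta^g$ equal $-\delta/(bt)$ on group $g$ and agree with $\beta^0$ elsewhere. It is $s$-sparse, and $\Pi\beta^g=\beta^0$. So $f_i'\beta^g=f_i'\beta^0$ in region II, and
\begin{equation}\label{eq:D}
f_i'\beta^g=\delta\xi_i-\delta1\{i\in S_g\}\quad\text{in region I}.
\end{equation}
Thus $D_i=f_i'\beta^g$ under $\Pr_g$. The error is $v_i=0$ on $S_g$, $v_i=\delta\xi_i\zeta_i$ on the rest of region I, and $v_i=\zeta_i/3$ in region II.

Step 4. We verify M(iii) and RF(i) under $\Pr_g$. By (\ref{eq:orders}), $\barEp[v_i^2]\leq1/9+o(1)$. By Step 2, region II contributes $1/9+o(1)$ to $\barEp[f_{ij}^2v_i^2]$, uniformly in $j$. It contributes at most $8/27$ to $\barEp[|f_{ij}v_i|^3]$. For region I, the definition of $A$ gives
$$
A\leq e^{(1-\varepsilon)\rho},\qquad A^{3/2}\sqrt{n/L}\leq e^{(1-\varepsilon)\rho}K .
$$
We have $b^2\delta^2\lesssim AnL/r^2$. So for an instrument in a group, the two contributions of region I are at most
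\begin{gather*}
\frac{2\pi r}{n}(b\delta)^2\lesssim\rho\pi A\leq\rho e^{-\varepsilon\rho/2}=o(1),\\
\frac{2\pi r}{n}(b\delta)^3\lesssim\rho^2\pi A^{3/2}\sqrt{n/L}\leq\rho^2e^{-\varepsilon\rho/2}K=o(K).
\end{gather*}
For a base instrument, they are at most
\begin{gather*}
\frac{n_1\delta^2}{n}\cdot\frac{\delta^2}{t_0}=o(1),\\
\frac{n_1\delta^3}{n}\Big(\frac{\delta^2}{t_0}\Big)^{3/2}\leq A^{3/2}\sqrt{\frac nL}\Big(\frac{sL}{n}\Big)^{3/2}n^{c/2+o(1)}\leq Kn^{-c+o(1)} .
\end{gather*}
This proves M(iii) and the lower bound on score variances in RF(i).

In region I, $\Ep[d_i^2\mid f_i]=2\Ep[v_i^2\mid f_i]$. In region II, $|f_{ij}|\leq2$, and $n^{-1}\sum_iD_i^2\to1$ by Step 2. Hence $\barEp[d_i^2]+\max_j\barEp[f_{ij}^2d_i^2]\lesssim1$. Since $\max_j\barEp[f_{ij}^2]\lesssim1$, the same bound holds with $\tilde d_i$ in place of $d_i$. This proves RF(i).

Step 5. The vector $\xi$ is observed. Given $\hat D$, let $\hat g$ minimize the distance between $\xi-\hat D/\delta$ and $1_{S_g}$ over region I. By (\ref{eq:code}), the vectors $1_{S_g}$ are at least $\sqrt r$ apart. By (\ref{eq:D}), under $\Pr_g$ the inequality $\|\hat D-D\|^2<r\delta^2/4=AsL$ therefore implies $\hat g=g$. From (\ref{eq:dom}) and (\ref{eq:orders}),
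$$
\frac1N\sum_g\Pr_g\big(\|\hat D-D\|^2<AsL\big)\leq\frac{\pi^{-r}}{N}\sum_g\Pr_0(\hat g=g)=\frac{\pi^{-r}}{N}\to0,
$$
uniformly over estimators. This proves the theorem. \qed

\begin{proof}[Proof of Comment \ref{rem:ideal}]
By Step 4, every ideal loading is at least $1/4$. Those on the support of $\beta^g$ are at most one, because $v_i=0$ on $S_g$ and the second-moment bound for base instruments holds for every realization. So the weighted restricted eigenvalue of BCCH with cone constant $C$ is at least $\kappa_{4C}$. Their Lemma 6 bounds the prediction error by a constant times $\sqrt{s\log p/n}$, divided by this eigenvalue, on the event that the penalty dominates the self-normalized scores. By Step 2 of their proof of Theorem 1, which uses only RF(i)--(iii), that event has probability tending to one.
\end{proof}

\begin{proof}[Proof of Comment \ref{rem:q}]
Reduce $B$ so that $\rho=k\log s$ for a fixed $k>q/2$, and choose $\varepsilon$ with $(1-\varepsilon/2)k>q/2$. Use the design above with $\xi=0$, and redefine $\delta=(2\pi)^{-1/q}$. Under $\Pr_0$, let $d_i=\zeta_i/3$ in region II. In region I, let $d_i$ equal $\pm\delta$ with probability $\pi$ each, and zero otherwise. Obtain $\Pr_g$ by setting $d_i=\delta$ on $S_g$. Then $D=\delta1_{S_g}$ is a combination of group $g$, $\Ep|v_i|^q\leq1$, and (\ref{eq:dom}) holds. The argument of Step 5 gives the lower bound $r\delta^2/4$ for $\|\hat D-D\|^2$. Finally, $r\delta^2/(sL)\asymp\pi^{-2/q}/(s\rho)\to\infty$.
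\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

Step 1. By Lemma \ref{lem:regular} and M(i), the pair $(\beta_0,v)$ is feasible in Algorithm \ref{alg:search} wp $\to1$. We work on this event. Let $(\hat\beta,w)$ be the chosen pair, and let $T$ and $\hat T$ be the supports of $\beta_0$ and $\hat\beta$. Since $\Ep V(\beta_0,v)\leq s$,
\begin{equation}\label{eq:V}
V(\beta_0,v)+V(\hat\beta,w)\leq2V(\beta_0,v)+s\lp s .
\end{equation}
Put $u=w-v=D-\hat D$ and $J=T\cup\hat T$. The vector $u$ is within $2\sqrt{sL}$ of $\sqrt nF(\beta_0-\hat\beta)$. So its projection on the span of the columns $F_J$ has norm at least $\|u\|-2\sqrt{sL}$, and
\begin{equation}\label{eq:low}
\|F_J'u\|\geq\sqrt{\phi_{\min}(2s)}\,\big(\|u\|-2\sqrt{sL}\big).
\end{equation}

Step 2. Split the observations according to which residual is larger, with $I=\{i:|w_i|\geq|v_i|\}$. For every $i$,
\begin{equation}\label{eq:split}
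|w_i|\leq|u_i|1\{i\in I\}+|v_i|,\qquad |v_i|\leq|u_i|1\{i\notin I\}+|w_i| .
\end{equation}
For every $j$,
$$
F_j'u=Z_j(w)-Z_j(v)+\sum_{i\in O_j(w)}F_{ij}w_i-\sum_{i\in O_j(v)}F_{ij}v_i .
$$
Use the first inequality in (\ref{eq:split}) for $j\in T$ and the second for $j\in\hat T\setminus T$. By regularity and the Cauchy--Schwarz inequality,
\begin{align*}
|F_j'u|&\leq\sqrt{h|O_j(w)|}\,\|u_I\|+2\lambda+2\Big(\bar m\sum_iF_{ij}^2v_i^2\Big)^{1/2},&&j\in T,\\
|F_j'u|&\leq\sqrt{h|O_j(v)|}\,\|u_{I^c}\|+2\lambda+2\Big(\bar m\sum_iF_{ij}^2w_i^2\Big)^{1/2},&&j\in\hat T\setminus T .
\end{align*}
By the last inequality in (\ref{eq:regular}), the squares of the leading terms sum over $J$ to at most
$$
(1+\eta)hsm\big(\|u_I\|^2+\|u_{I^c}\|^2\big)=(1+\eta)hsm\|u\|^2 .
$$
Also $hsm=\rho/z\leq\phi/(1+2\eta)$. Minkowski's inequality and (\ref{eq:V}) now give
\begin{equation}\label{eq:up}
\|F_J'u\|\leq\Big(\frac{1+\eta}{1+2\eta}\,\phi\Big)^{1/2}\|u\|+2\lambda\sqrt{2s}+O_{\Pr}(\sqrt{s\bar m}).
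\end{equation}

Step 3. The coefficient of $\|u\|$ in (\ref{eq:up}) is a constant smaller than $\sqrt\phi$, and $\bar m\leq L/c$. Comparing with (\ref{eq:low}), we obtain
$$
\|u\|^2\lp s\lambda^2+sL\lesssim sL\{1+\Psi((1+2\eta)z)\}.
$$
If $z=1$, then $\Psi((1+2\eta)z)\leq e^3$. Otherwise, $(1+2\eta)z=(1+\varepsilon/4)^2\rho/\phi\leq(1+\varepsilon)\rho/\phi$, and $\Psi$ is increasing. \qed

\section{Proof of Theorem \ref{thm:convex}}

We work on the event that $v$ is regular, $\|v\|\leq n$, $\|a\|^2\leq sL$, and $\kappa_1\geq\kappa$. It has probability tending to one. We show by induction that $\|D-\theta\|\leq R$ at every iteration. This holds at the start.

Step 1. Suppose that $u=D-\theta$ has $\|u\|\leq R$. Since $|e|\leq t/2+e^2/(2t)$ for every real $e$,
\begin{align*}
|\psi_t(x+e)-x-e|&\leq e^2/(2t)&&\text{if }|x|\leq t/2,\\
|\psi_t(x+e)-e|&\leq3t/2+e^2/(2t)&&\text{for all }x .
\end{align*}
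Take $x=F_{ij}v_i$ and $e=F_{ij}u_i$. Use the first bound for $i\notin O_j(v)$ and the second for $i\in O_j(v)$. Summing over $i$ gives
$$
|g_j-F_j'u|\leq\lambda+\frac{3\bar mt}{2}+\frac{hR^2}{2t}\leq\lambda+3\bar m\tau+2R\sqrt{h\bar m}\leq\omega .
$$
So $(\sqrt n\beta_0,D)$ is feasible in the program.

Step 2. Let $\Delta=b-\sqrt n\beta_0$, and let $T$ be the support of $\beta_0$. Minimality of $\|b\|_1$ gives $\|\Delta_{T^c}\|_1\leq\|\Delta_T\|_1$, and hence
\begin{equation}\label{eq:l1}
\|\Delta\|_1\leq2\sqrt s\,\|F\Delta\|/\kappa .
\end{equation}
Feasibility of both pairs gives $\|F'(\theta^+-D)\|_\infty\leq2\omega$ and $\|F\Delta-(\theta^+-D)\|\leq2\sqrt{sL}$. Therefore $\|F\Delta\|^2\leq2\omega\|\Delta\|_1+2\sqrt{sL}\|F\Delta\|$. With (\ref{eq:l1}), this yields
$$
\max\{\|F\Delta\|,\|\theta^+-D\|\}\leq\frac{4\omega\sqrt s}{\kappa}+4\sqrt{sL}=\frac{8\sqrt{hs\bar m}}{\kappa}R+R_*\leq\frac R2+R_*,
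$$
because $hs\bar m=\rho/(cz)\leq\kappa^2/256$. This completes the induction.

Step 3. After the last iteration, $\|F\Delta\|\leq1+2R_*$. Moreover, $R_*^2\lesssim sL\{1+\Psi(3z)\}\lesssim sL\bar\Psi$. The two claims follow from this, $\|a\|^2\leq sL$, and (\ref{eq:l1}). \qed

\section{Proof of Theorem \ref{thm:iid}}

The notation in this proof is local. Put
\begin{gather*}
t=s-1,\quad N=\lfloor p^{1/6}\rfloor,\quad H=\lfloor p^{1/2}\rfloor,\quad b=\tfrac16\sqrt{L/n},\quad \delta=tbB,\\
\eta=(\rho+\Lambda)^{-4},\quad r=\Big\lfloor\frac{L}{48\log(2/\eta)}\Big\rfloor,\quad q=\frac1{20},\quad w=\frac{r}{nq}.
\end{gather*}
The assumptions give $r\to\infty$, $r\leq L$, $w\to0$, $tb\to0$, $B\to\infty$, and $NtH<p$. Also $s\rho/144\leq\delta^2\leq s\rho$.

Step 1. Instrument 1 is the base instrument. From the others form $N$ groups, each made of $t$ cells of size $H$. A hypothesis $(g,J)$ consists of a group $g$ and a set $J$ containing one instrument from each of its cells. Its coefficient vector $\beta$ equals $1/8$ on instrument 1, $-b$ on $J$, and zero elsewhere. Take $x_i=f_i$. Each observation is drawn independently as follows.

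With probability $1-w$ it is of type II. Then $f_i$ is uniform on $\{-1,1\}^p$, and $d_i\in\{-1/2,1/2\}$ has conditional mean $f_i'\beta$, which lies in $[-1/4,1/4]$.

With probability $w$ it is of type I. Then we draw independent indicators $\chi_{ig}\sim{}$Bernoulli$(q)$ and $\chi_{ig'}\sim{}$Bernoulli$(\eta q)$ for $g'\neq g$, and an independent sign $\zeta_i$. We set $f_{i1}=8\delta$. All instruments in any group $g'$ equal $B\chi_{ig'}$, and the rest are zero. We set
$$
d_i=\delta(1-\chi_{ig})(1+\zeta_i).
$$
The type and the indicators can be read from $f_i$. For both types, $D_i=f_i'\beta$ and $|f_{ij}|\leq B$. These laws form $\mathcal P_n$.

Step 2. We verify the conditions. The Gram matrix dominates its type II part, which has $n(1-o_{\Pr}(1))$ rows of random signs. By (\ref{eq:embed}) this part satisfies NI with $\ell_n=\log n$. With (\ref{eq:brt}), this gives RE and the bound on $\phi_{\min}(2s)$.

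For type II, $|v_i|\leq3/4$ and the conditional variance lies in $[3/16,1/4]$. For type I, $|v_i|\leq\delta$ and $|d_i|\leq2\delta$, and $w\delta^2\to0$. The type I contributions to the second and third moments of $f_{ij}v_i$ and $f_{ij}d_i$ are as follows. They vanish in group $g$. For the base instrument they are $\lesssim(L/n)(s\rho)^3=o(1)$. In the other groups, since $B^2\delta^2\leq\rho^2n/L$, they are at most constant multiples of
$$
\frac{\eta r}{n}(B\delta)^2\leq\eta\rho^2=o(1),\qquad \frac{\eta r}{n}(B\delta)^3\leq\eta\rho^3\Lambda^{1/2}K=o(K),
$$
where the second bound is needed only for $K<\infty$. Finally, $|\Ep d_i|\leq w\delta$, so $(\Ep d_i)^2\Ep f_{ij}^2\leq w^2\delta^2B^2\lesssim\rho^2L/n=o(1)$. Thus M and RF(i) hold.

Step 3. Let $\Pr_g$ be the law of the sample under $(g,J)$, averaged over uniform $J$. Define an i.i.d.\ reference law $\Pr_0$ with the same type probabilities as follows. For type II, the conditional mean is $f_{i1}/8$. For type I, all indicators are Bernoulli$(\eta q)$ and $d_i=\delta(1+\zeta_i)$. Let $W_g=d\Pr_g/d\Pr_0$, and let $S_g$ be the set of type I observations with $\chi_{ig}=1$. We claim that
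\begin{equation}\label{eq:moments}
\Ep_0\big[W_g^2\,1\{|S_g|\leq2r\}\big]\leq2p^{1/12},\qquad
\Ep_0\big[W_gW_{g'}e^{|S_g\cap S_{g'}|}\big]\leq e^{r/4}\quad(g\neq g').
\end{equation}

For a sign with means $m$ and $m'$ under two laws and $m_0$ under a reference law, the product of the likelihood ratios has reference expectation $1+(m-m_0)(m'-m_0)/(1-m_0^2)$. Apply this to $2d_i$ given $f_i$, with $m_0=\pm1/4$, and average over $f_i$. For one type II observation and hypotheses $(g,J)$ and $(g',J')$, the expectation is $1+(64/15)b^2|J\cap J'|$. It equals one if $g\neq g'$.

For one type I observation, the likelihood ratio does not depend on $J$ and equals
$$
\frac{1-q}{1-\eta q}(1-\chi_{ig})+\frac2\eta\,\chi_{ig}1\{d_i=0\}.
$$
If $|S_g|\leq2r$, the squared product of these factors is at most $(2/\eta)^{4r}\leq p^{1/12}$. For independent uniform $J$ and $J'$ in the same group, $|J\cap J'|$ is Binomial$(t,1/H)$. So the type II factor of $W_g$ has second moment at most
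$$
\Ep\exp(5nb^2|J\cap J'|)\leq\exp(tp^{5/36}/H)\leq2 .
$$
This proves the first bound in (\ref{eq:moments}).

Given $d_i$, the type I factors for $g\neq g'$ are independent under $\Pr_0$. Their mean is $1+q$ if $d_i=0$ and $1-q$ otherwise. Their product, weighted by $e^{\chi_{ig}\chi_{ig'}}$, thus has mean $1+q^2+2(e-1)q^2\leq1+5q^2$. The second bound follows from $(1+5wq^2)^n\leq e^{5rq}=e^{r/4}$.

Step 4. We use a second moment restricted to large overlaps, a device related to that of Mossel, Niles-Weed, Sun, and Zadik (2022). Given $\hat D$, put $\hat\chi_i=1-\hat D_i/\delta$ for the type I observations, and define
$$
\mathcal E_g=\big\{3r/4\leq|S_g|\leq2r,\ \ \|\hat\chi-1_{S_g}\|^2<r/8\big\}.
$$
On $\mathcal E_g\cap\mathcal E_{g'}$, the symmetric difference of $S_g$ and $S_{g'}$ has fewer than $r/2$ elements, so $|S_g\cap S_{g'}|>r/2$. By the Cauchy--Schwarz inequality and (\ref{eq:moments}),
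$$
\Big(\frac1N\sum_g\Pr_g(\mathcal E_g)\Big)^2\leq\frac1{N^2}\sum_{g,g'}\Ep_0\big[W_gW_{g'}1_{\mathcal E_g\cap\mathcal E_{g'}}\big]\leq\frac{2p^{1/12}}{N}+e^{-r/4}\to0 .
$$
Under $(g,J)$, $|S_g|$ is Binomial$(n,r/n)$ and lies in $[3r/4,2r]$ wp $\to1$. In that case $\|\hat D-D\|^2<r\delta^2/8$ implies $\mathcal E_g$. So the probability of this inequality, averaged over $(g,J)$, tends to zero uniformly over estimators. Since $r\delta^2/8\geq c_0sL\rho/\log(\rho+\Lambda)$ for an absolute $c_0>0$, the theorem follows. \qed

\section{Proof of Theorem \ref{thm:iv}}

Step 1. The regression of $y_i/2$ on $x_i$ has conditional mean $\alpha_0D_i/2$ and error $(\alpha_0v_i+\epsilon_i)/2$. By convexity, it satisfies Condition M. Applying Theorem \ref{thm:upper} to $d_i$ and to $y_i/2$, with $\phi=1$, gives vectors $\hat D$ and $\hat Y$ with $\|\hat D-D\|+\|\hat Y-\alpha_0D\|=o_{\Pr}(\mu)$. Since $\|D\|=\mu$, the estimator $\hat\alpha=\hat D'\hat Y/\hat D'\hat D$ is consistent. This proves (1).

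Step 2. For (2), use the design of Appendix C with $\xi=0$ and with sets that also satisfy (\ref{eq:chi}). Keep $\pi$ and $A$, and redefine $\delta^2=AsL/r$. Under $\Pr_0$, the pairs $(y_i,d_i)$ are independent. In region II they are uniform on $\{-1/6,1/6\}^2$. In region I they take each of the four values $(\pm\delta,\pm\delta)$ with probability $\pi$, and equal $(0,0)$ otherwise. For $\alpha\in\{-1,1\}$, obtain $\Pr_{\alpha,g}$ by setting $(y_i,d_i)=(\alpha\delta,\delta)$ on $S_g$. These laws form $\mathcal P_n$.

Under $\Pr_{\alpha,g}$, $D=\delta1_{S_g}$ is a combination of group $g$, and $\mu^2=AsL$. The errors $v_i$ and $\epsilon_i=y_i-\alpha d_i$ vanish on $S_g$ and are symmetric elsewhere. In region II they are bounded by $1/3$. In region I they are bounded by $2\delta$ and are nonzero with probability at most $4\pi$. The bounds in Step 4 of Appendix C therefore give M(iii) for both errors.

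Step 3. The likelihood ratio $W_g$ of $\Pr_{\alpha,g}$ to $\Pr_0$ is $\pi^{-r}$ times the indicator that $(y_i,d_i)=(\alpha\delta,\delta)$ throughout $S_g$. Hence $\Ep_0[W_gW_{g'}]=\pi^{-|S_g\cap S_{g'}|}$. By (\ref{eq:orders}) and (\ref{eq:chi}),
$$
\Ep_0\Big(\frac1N\sum_gW_g-1\Big)^2\leq\frac{\pi^{-r}}{N}+\frac1{N^2}\sum_{g\neq g'}\big(\pi^{-|S_g\cap S_{g'}|}-1\big)\to0 .
$$
So the mixtures over $g$ for $\alpha=1$ and for $\alpha=-1$ are both within $o(1)$ of $\Pr_0$ in total variation. The events $|\hat\alpha-1|<1$ and $|\hat\alpha+1|<1$ are disjoint, so one of them has $\Pr_0$-probability at most $1/2$. This proves (2). \qed

\end{document}
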